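\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ls}{{\lambda^\star}}
\newcommand{\lf}{\lambda_{\rm fp}}
\newcommand{\uid}{u_{\rm id}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Freezing Decides Recovery by Gradient Flow in a Model of Extremal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Levien and GrandPre introduced a model of multiple instance learning in which bags of $n=e^{\alpha d}$ Gaussian instances in $d$ dimensions are labeled by a max, and some bags contain a planted copy of the target. A softmax with learnable inverse temperature $\lambda$ is trained by gradient flow. In their limit equations a random initial direction never moves. We determine what the finite-size flow does on longer time scales, as $d\to\infty$. We assume that the true score of the planted instance is more than twice the background maximum, and that there are at least $n^{2+\epsilon}$ bags. The target counts as recovered once the planted instance receives the top learned score. We prove that the fate of a random start is decided by the freezing transition of the random energy model. If $\lambda$ starts beyond the freezing point, or is driven past it by the initial transient, it diverges and the target is recovered at time $n^{1+o(1)}$. If it stays strictly below, then with high probability it collapses to order $d^{-1/2}$ and the target is never recovered. In the second case we locate a sharp threshold, of order $\sqrt{\ln d/d}$, for the initial overlap. In both cases we find the exponent of the recovery time from a fixed positive overlap. We also show that a random start fails at every fixed temperature.
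\end{abstract}

\maketitle

\textit{Introduction.---}%
In multiple instance learning (MIL) one label is attached to a whole bag of instances, and often a single instance determines it \cite{dietterich}. A common way to train on such data is to pool the instances with a softmax \cite{ilse} and to learn its sharpness along with the other parameters \cite{mcfee}.

Levien and GrandPre \cite{LG} asked when this procedure recovers the target in a minimal model with exponentially large bags. They derived limit ODEs with two transitions. Outside a retrieval phase the overlap with the target does not move, and beyond the freezing point of the random energy model (REM) the temperature does not move. A random initial direction lies outside the retrieval phase. The ODEs therefore predict a plateau, and they cannot say whether it ever ends.

The terms that decide this are exponentially small in the dimension, but only polynomially small in the bag size. Here we compute them and follow the flow across the plateau. Our results require a strong planted signal and polynomially many bags in the bag size, as specified in Eq.~\eqref{eq:ass}.

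We find that freezing, which stops the temperature in the limit ODEs, is what allows learning from a random start. A trajectory that freezes keeps cooling, and finds the target in a time nearly linear in the bag size. A trajectory that stays short of freezing heats up, and with high probability its overlap becomes negative forever.

\textit{Related work.---}%
The model, its phases and its initial transient are from Ref.~\cite{LG}, which builds on the REM \cite{derrida} and on its use for modern Hopfield networks \cite{LM}. EM iterations for a related model are studied in Ref.~\cite{levienEM}. The training of attention to select one token has been analyzed in Refs.~\cite{marion,duranthon,arnaboldi}, which do not treat a learned temperature with exponentially many tokens. The importance of the temperature schedule is seen numerically in Ref.~\cite{pantea}. Le \emph{et al.}~\cite{le} use invariant regions to prove that the sharpness of a two-parameter attention model grows as $t^{1/4}$. That growth is driven by a bias, whereas here it is driven by a variance.

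Irregular behavior of the softmax-weighted average is known in reinforcement learning \cite{asadi}, and the signs of pooling gradients are compared in Ref.~\cite{wang}. Limit laws for sums of random exponentials are given in Ref.~\cite{BBM}. Our low-temperature calculation uses Laplace transforms, as is standard for the REM \cite{derrida}, and related moments of the limiting Poisson process are computed in Ref.~\cite{BPZ}. We need in addition the sign of a temperature derivative at finite size, uniformly from near the critical point to very low temperature. The Gaussian interpolation formula that we use for maxima is also standard \cite{chatterjee}.

\textit{Data generating process.---}%
There are $\ell$ independent bags, each holding $n=\lceil e^{\alpha d}\rceil$ independent instances $\bx_i\sim{\rm Normal}(0,I_d)$. The target is $\bbeta_{\rm true}=r\bb_{\rm true}$ with $\|\bb_{\rm true}\|^2=d$. (Our $r$ is the $\rho_{\rm true}$ of Ref.~\cite{LG}.) With probability $q$ a bag is positive, which means that one instance is replaced by $\bbeta_{\rm true}$. The label is $w=\max_i\langle\bx_i,\bbeta_{\rm true}\rangle$.

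Let $\ls=\sqrt{2\alpha}$ be the freezing point. We take $d\to\infty$ with $\alpha,q,r,\epsilon_0>0$ fixed, and assume throughout that
\begin{equation}\label{eq:ass}
0<q<1,\qquad r>2\ls,\qquad n^{2+\epsilon_0}\le\ell\le\infty .
\end{equation}
Here $\ell=\infty$ denotes the population loss. Identifiability alone requires only $r>\ls$.

\textit{Training.---}%
The parameters are a direction $\bb$ with $\|\bb\|^2=d$, a scale $\rho$ and an inverse temperature $\lambda$. With $y_i=\langle\bx_i,\bb\rangle$, the prediction is
\begin{equation}
\hat w=\rho\sum_i\sigma_iy_i,\qquad \sigma_i=\frac{e^{\lambda y_i}}{\sum_je^{\lambda y_j}} .
\end{equation}
Let $\bar L$ be the average of $(w-\hat w)^2/d^2$ over the bags. We study the flow
\begin{equation}\label{eq:flow}
\dot\lambda=-\partial_\lambda\bar L,\quad \dot\rho=-\partial_\rho\bar L,\quad \dot\bb=-d\,P_{\bb}\nabla_{\bb}\bar L ,
\end{equation}
where $P_{\bb}$ projects onto the tangent space of the sphere. The factor $d$ matches the ODEs of Ref.~\cite{LG}: for $\ell=\infty$ the overlap $u=\langle\bb,\bb_{\rm true}\rangle/d$ obeys $\dot u=-(1-u^2)\partial_u\bar L$. The initial values $\lambda_0,\rho_0>0$ do not depend on $d$.

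We define the recovery time by
\begin{equation}
\tau=\inf\{t:u(t)\ge\uid\},\qquad \uid=\ls/r .
\end{equation}
Once $u\ge\uid$, the top-scoring instance of a new positive bag is $\bbeta_{\rm true}$ itself, with probability $1-O(d^{-1/2})$. At any fixed smaller overlap this probability tends to zero. The retrieval phase of Ref.~\cite{LG} lies inside $\{u>\uid\}$, so a trajectory with $\tau=\infty$ never enters it.

At high temperature the initial transient conserves $\rho^2-\lambda^2$ and relaxes toward $\lambda\rho=A_\infty:=qr^2+(1-q)r\ls$ \cite{LG}. It therefore heads for the positive root $\lf$ of
\begin{equation}
\lf^2(\lf^2+\rho_0^2-\lambda_0^2)=A_\infty^2 .
\end{equation}
We call the start \emph{hot} if $\max(\lambda_0,\lf)<\ls$ and \emph{cold} if $\max(\lambda_0,\lf)>\ls$.

\textit{Long-time asymptotics.---}%
Our main result concerns a random initial direction.

\begin{theorem}[Random start]\label{th:main}
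Assume Eq.~\eqref{eq:ass}, and let $\bb(0)$ be uniform on the sphere and independent of the data.

(i) For a cold start, $\tau=n^{1+o(1)}$ and $\lambda(\tau)\ge d^9$ with probability tending to one.

(ii) For a hot start, $\PP(\tau<\infty)=d^{-2/r^2+o(1)}$.
\end{theorem}

The next three statements hold for large $d$, on one event for the data that has probability at least $1-e^{-d}$. We write $u_0=u(0)$.

\begin{theorem}[Overlap threshold]\label{th:thr}
Assume Eq.~\eqref{eq:ass} and a hot start, and fix $\delta>0$. There is a constant $C$ with the following properties.

(i) If $ru_0\le(2-\delta)\sqrt{\ln d/d}$, then $\tau=\infty$. For all $t\ge Cnd$, the overlap is negative and $\lambda$ is of order $d^{-1/2}$.

(ii) If $ru_0\ge(2+\delta)\sqrt{\ln d/d}$, then $\tau\le Cnd$.
\end{theorem}

To state the recovery times, let $g$ be the increasing bijection of $(0,\ls)$ given by
\begin{equation}\label{eq:g}
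g(\lambda)=\begin{cases}3\lambda/2,&\lambda\le\ls/\sqrt3,\\[2pt]
\dfrac{3\lambda^4+12\alpha\lambda^2-4\alpha^2}{8\lambda^3},&\lambda>\ls/\sqrt3 .\end{cases}
\end{equation}

\begin{theorem}[Recovery time]\label{th:time}
Assume Eq.~\eqref{eq:ass}, and let $u_0\to u_\infty<\uid$.

(i) For a cold start with $u_\infty\ge0$, we have $\lambda(\tau)\ge d^9$ and
\[
\frac{\ln\tau}{d}\to\alpha\,\frac{1-u_\infty}{1+u_\infty}.
\]

(ii) For a hot start with $u_\infty>0$, let $\lambda_1$ be the smaller of $\lf$ and $g^{-1}(ru_\infty)$. Then
\[
\frac{\ln\tau}{d}\to\alpha+\frac{\lambda_1^2}{2}-\lambda_1ru_\infty .
\]
For small $u_\infty$ the limit equals $\alpha-\frac49r^2u_\infty^2$.
\end{theorem}

The success of a cold start depends on learning the temperature.

\begin{theorem}[Fixed temperature]\label{th:fixed}
Assume Eq.~\eqref{eq:ass}. Hold $\lambda$ at any fixed $\lambda_0>0$ and train only $\rho$ and $\bb$. If $\limsup ru_0<\min(\lambda_0,\ls)$, then $\tau=\infty$. In particular, a random start fails with probability tending to one.
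\end{theorem}

\textit{Slow gradient flow.---}%
The proofs are in the Supplemental Material. Here we describe the two effects behind them. The first is that
\begin{equation}\label{eq:sign}
\frac{\partial\hat w}{\partial y_i}=\rho\sigma_i\Big[1+\lambda\Big(y_i-\sum_j\sigma_jy_j\Big)\Big]
\end{equation}
is negative for an instance that scores well below the pooled average. On the plateau the model underpredicts the positive bags. It raises their prediction by \emph{lowering} the planted score. This creates the barrier in Theorem~\ref{th:fixed}.

The second effect moves the temperature. After the transient the mean label has been fitted, and the flow turns to reducing the variance of the prediction across bags. This variance increases with $\lambda$ in the high-temperature phase and decreases with $\lambda$ in the frozen phase. Trajectories therefore move away from $\ls$ on both sides.

On the cold side $\lambda$ becomes large in a time polynomial in $d$, long before $u$ can move. The softmax is then effectively a max, and the negative part of Eq.~\eqref{eq:sign} becomes negligible. The overlap grows at a rate set by the probability that the true and learned directions select the same instance of a negative bag. This probability is $n^{-(1-u)/(1+u)+o(1)}$.

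On the hot side the natural variables are $\beta=\lambda\sqrt d$ and $h=ru\sqrt d$. For $1\ll\beta\ll\sqrt d$ and $h\le\beta$, the variance and the planted instance contribute
\begin{align}
n\dot\beta&\asymp-d^{-1}\beta^5e^{\beta^2},\\
n\dot h&\asymp d\,\beta^{-1}\,[1+\beta(h-\beta)]\,e^{\beta h-\beta^2/2}.
\end{align}
As $\beta$ falls, the planted instance changes from repelling to attracting near $\beta=h$. On that line the two speeds match when $e^{\beta^2/2}\approx d^2$, that is, at $\beta\approx2\sqrt{\ln d}$. A larger initial $h$ is overtaken by $\beta$ before it can move, and then grows. A smaller one is pushed down ahead of $\beta$ and never catches up. This is the threshold in Theorem~\ref{th:thr}.

\textit{Discussion.---}%
Under Eq.~\eqref{eq:ass}, the plateau of Ref.~\cite{LG} contains both trajectories that recover and trajectories that never do. For a random direction, one can tell them apart from $(\lambda_0,\rho_0)$ alone. The failures persist with unlimited data and unlimited time. Within this model the remedy is to initialize $\lambda$ above $\ls$ and leave it trainable.

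The results are asymptotic and concern continuous time. The hot threshold comes from a ratio of two speeds, so it is tied to the relative learning rates in Eq.~\eqref{eq:flow}. We have not treated the boundary $\max(\lambda_0,\lf)=\ls$, the range $\ls<r\le2\ls$, or the flow after $\tau$. The training runs in Ref.~\cite{LG} have $r\approx3.8\ls$ and a cold start, but use far fewer bags than we require. With few bags, sampling noise competes with the drifts computed here, and the outcome remains open.

\begin{thebibliography}{99}
\bibitem{dietterich} T. G. Dietterich, R. H. Lathrop, and T. Lozano-P\'erez, Artif. Intell. \textbf{89}, 31 (1997).
\bibitem{ilse} M. Ilse, J. M. Tomczak, and M. Welling, Attention-based deep multiple instance learning, ICML (2018).
\bibitem{mcfee} B. McFee, J. Salamon, and J. P. Bello, IEEE/ACM Trans. Audio Speech Lang. Process. \textbf{26}, 2180 (2018).
\bibitem{LG} E. Levien and T. GrandPre, Phase transitions in learning driven by extremal data, arXiv:2610.29531.
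\bibitem{derrida} B. Derrida, Phys. Rev. B \textbf{24}, 2613 (1981).
\bibitem{LM} C. Lucibello and M. M\'ezard, Phys. Rev. Lett. \textbf{132}, 077301 (2024).
\bibitem{levienEM} E. Levien, EM-based iterations for multiple instance learning on a query-value model, arXiv:2607.17404.
\bibitem{marion} P. Marion, R. Berthier, G. Biau, and C. Boyer, Attention layers provably solve single-location regression, ICLR (2025).
\bibitem{duranthon} O. Duranthon, P. Marion, C. Boyer, B. Loureiro, and L. Zdeborov\'a, arXiv:2509.21936.
\bibitem{arnaboldi} L. Arnaboldi, B. Loureiro, L. Stephan, F. Krzakala, and L. Zdeborov\'a, arXiv:2506.02651.
\bibitem{pantea} A.-T. Pantea and A. Dieuleveut, arXiv:2610.40188.
\bibitem{le} H. H. Le, J. Lok, A. Nitanda, and Y. S. Tan, arXiv:2610.07074.
\bibitem{asadi} K. Asadi and M. L. Littman, An alternative softmax operator for reinforcement learning, ICML (2017).
\bibitem{wang} Y. Wang, J. Li, and F. Metze, A comparison of five multiple instance learning pooling functions for sound event detection with weak labeling, ICASSP (2019).
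\bibitem{BBM} G. Ben Arous, L. V. Bogachev, and S. A. Molchanov, Probab. Theory Relat. Fields \textbf{132}, 579 (2005).
\bibitem{BPZ} B. Bonnefont, M. Pain, and O. Zindy, arXiv:2404.02888.
\bibitem{chatterjee} S. Chatterjee, \emph{Superconcentration and Related Topics} (Springer, 2014).
\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{secnumdepth}{3}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}{\large\bfseries Supplemental Material}\end{center}

\section{Setup and reduction to three variables}

Throughout, $d$ is large. The positive constants $c,C$ may depend on the fixed parameters and may change from line to line. We write $a\asymp b$ if $a/b\in[c,C]$. We write $O^*(a)$ for a quantity bounded in absolute value by $e^{-cd}a$, so $O^*$ absorbs powers of $d$. Note that $\uid<1/2$.

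Let $y_i^*=\langle\bx_i,\bb_{\rm true}\rangle$. For a background instance, $(y_i,y_i^*)$ is a centered Gaussian pair with variances $d$ and correlation $u$. In a positive bag we give the planted instance index $1$, so $y_1=rud$. We write $\E^\pm$ for expectations over the two types of bag. Let $M$ and $M^*$ be the largest background values of $y_i$ and $y_i^*$. Gaussian tail bounds give, for both,
\begin{equation}\label{s:tail}
\PP(M>\ls d+x)\le2e^{-\ls x}\quad(x\ge0),\qquad \PP(M<\ls d-\ln^2d)\le e^{-d^2}.
\end{equation}

Let $m=d^{-1}\sum_i\sigma_iy_i$ and $t_i=\lambda(y_i-dm)=\ln\sigma_i-\sum_j\sigma_j\ln\sigma_j$. Differentiation gives
\begin{equation}\label{s:id}
\psi_i:=d\,\frac{\partial m}{\partial y_i}=\sigma_i(1+t_i),\qquad
m':=\partial_\lambda m=\frac{\sum_i\sigma_it_i^2}{\lambda^2d},\qquad
\lambda\partial_\lambda\psi_i=\sigma_i(2t_i+t_i^2-\lambda^2dm').
\end{equation}
Since $\sum_i\sigma_i|\ln\sigma_i|^k\le C\ln^kn$ for $k=1,2$, we have, for every $\lambda>0$,
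\begin{equation}\label{s:det}
\sum_i\psi_i=1,\qquad\sum_i|\psi_i|\le Cd,\qquad 0\le m'\le\frac{Cd}{\lambda^2},\qquad|\psi_i|+|\lambda\partial_\lambda\psi_i|\le Cd^2\sqrt{\sigma_i}.
\end{equation}

Put $W=r^2$ on positive bags and $W=rM^*/d$ on negative bags, and define
\[
\mathcal L(\lambda,\rho,u)=\E(W-\rho m)^2,\qquad A=\E W,\qquad\Delta=r^2-A .
\]
Then $A\to A_\infty$, $\Delta\ge c$ and $q\Delta\le A$. Let $I$ be the index that maximizes $y_i^*$ in a negative bag. The Gaussian interpolation formula $\partial_u\E[F(y)H(y^*)]=d\sum_i\E[\partial_iF\,\partial_iH]$ gives
\begin{align}
\Cov^-(W,m)&=\frac rd\int_0^u\E^-\psi_I\,du',\label{s:cov}\\
-\partial_u\mathcal L&=2\rho r\Big\{q\,\E^+[(r^2-\rho m)\psi_1]+\frac{1-q}{d}\,\E^-\psi_I\Big\}.\label{s:du}
\end{align}

\begin{lemma}\label{l:red}
With probability at least $1-e^{-d}$ over the data, uniformly in $\bb$, $0<\lambda\le n^2$ and $0<\rho\le d$,
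\[
(\dot\lambda,\dot\rho,\dot u)=-\big(\partial_\lambda\mathcal L,\ \partial_\rho\mathcal L,\ (1-u^2)\partial_u\mathcal L\big)+O^*(1/n).
\]
\end{lemma}

\begin{proof}
Let $B=\max_i\|\bx_i\|$. By Eq.~\eqref{s:det} and $m'\le B^2$, each velocity is an average over bags of a function bounded by a polynomial in $d$ and $B$. Its Lipschitz constant in the parameters is polynomial in $d$, $B$ and $n$.

For finite $\ell$, truncate at $B\le d+\ln\ell$. With probability at least $1-e^{-2d}$ no bag is affected, and the expectations change by $O^*(1/n)$. A net of mesh $\ell^{-C}$ has log-cardinality $O(d\ln\ell)$. Hoeffding's inequality on this net bounds the deviation from the expectation by $(d+\ln\ell)^C/\sqrt\ell=O^*(1/n)$, with probability at least $1-e^{-2d}$.

Finally, $w/d\ne W$ has probability at most $ne^{-r^2d/2}\le n^{-3}$. By Cauchy--Schwarz, replacing $w/d$ by $W$ costs $O^*(1/n)$.
\end{proof}

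We work on this event from now on. The remaining arguments about trajectories are deterministic.

\section{High-temperature estimates}\label{s:H}

In this section $\epsilon>0$ is fixed, $d^{-1/2}/4\le\lambda\le\ls-\epsilon$, $u\le\uid$ and $0<\rho\le d$. Recall that $\beta=\lambda\sqrt d$ and $h=ru\sqrt d$. For an instance with score $y$, put
\[
Y=e^{\lambda y-\beta^2/2},\qquad s=\frac{Y}{n+Y},\qquad\xi=\frac yd-\lambda,\qquad\zeta=d\xi^2-1 .
\]
Let $\bar f=\sum_i\sigma_if_i$ denote a softmax average. Then
\begin{equation}\label{s:xi}
m=\lambda+\bar\xi,\qquad\partial_\lambda\bar\xi=\bar\zeta-d\bar\xi^{\,2}.
\end{equation}
Under the tilted background law $\tilde\E[\,\cdot\,]=\E[Y\,\cdot\,]$ we have $\xi\sim{\rm Normal}(0,1/d)$. In particular, $\E[Y\xi]=\E[Y\zeta]=0$.

The size of the background fluctuations is set by $\omega=\E[Ys]=\tilde\E s$. Let $a_\lambda=\alpha/\lambda-\lambda/2\ge c$, so that $s\asymp\min(1,e^{\lambda d(\xi-a_\lambda)})$. The measure $s\,d\tilde\PP$ is log-concave in $\xi$, with curvature at least $d$ and mode in $[0,\lambda]$. Hence $\E[Ys|\xi|^j]\le C\omega$ for each fixed $j$. Laplace's method gives, uniformly,
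\begin{equation}\label{s:v}
\omega=e^{dv(\lambda)+o(d)},\qquad v(\lambda)=\begin{cases}\lambda^2-\alpha,&\lambda\le\ls/\sqrt3,\\-a_\lambda^2/2,&\lambda>\ls/\sqrt3.\end{cases}
\end{equation}
On $(0,\ls)$ the function $v$ is negative and increasing, and $v+\alpha>\lambda^2/2$. For $\lambda\le\ls/3$ we have $\E Y^3/n^2=O^*(e^{\beta^2}/n)$, and $0\le Y/n-s\le Y^2/n^2$ always holds. Therefore
\begin{equation}\label{s:om}
\omega=(1+O^*(1))\frac{e^{\beta^2}}n\quad(\lambda\le\ls/3),\qquad\qquad \frac cn\,e^{(1/2+c)\beta^2}\le\omega\le e^{-cd}\quad(\lambda\le\ls-\epsilon).
\end{equation}

\subsection{Background fluctuations}

The next lemma says that the low moments of a softmax average come from a single instance.

\begin{lemma}\label{l:one}
Take $n$ or $n-1$ background instances, and let $Z=\sum_iY_i$. For $k\le3$ and $f_1,\dots,f_k\in\{\xi,\zeta\}$,
\[
\E\prod_{j\le k}\bar f_j=n\E\Big[s^k\prod_{j\le k}f_j\Big]+O^*(\omega).
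\]
Moreover $\PP(Z<n/2)\le e^{-d^2}$, and $n/Z-1$, $\bar\xi$ and $\bar\zeta$ are $O^*(1)$ in each fixed $L^p$ norm.
\end{lemma}

\begin{proof}
Let $2c_0=\alpha-(\ls-\epsilon)^2/2$ and $Y^\circ=Y\mathbf 1\{Y\le ne^{-c_0d}\}$. Then $\E(Y-Y^\circ)\le\tilde\PP(\lambda\xi>c_0)=O^*(1)$ and $\E (Y^\circ)^2\le ne^{-c_0d}$. It follows that $\E|Z/n-1|=O^*(1)$. The lower-tail Bernstein inequality for nonnegative variables gives $\PP(Z<n/2)\le\exp(-ce^{c_0d})$. Since $Z\ge Y_1$ and $\E Y^{-p}=e^{O(d)}$, every moment of $n/Z$ is bounded. Interpolation gives the claim on $n/Z-1$. All of this remains true if a bounded number of instances is removed.

Now expand the product into a sum over $k$ indices. Let $Z_1=Z-Y_1$. The ratio $\sigma_1/s_1$ lies between $1$ and $n/Z_1$, and $Z_1$ is independent of the first instance. Also $ns^2\le Ys$. For $k\ge2$, the terms with all indices equal thus sum to $n\E[s^k\prod_jf_j]+O^*(\omega)$. For $k=1$ we use $\E[Yf]=0$ twice:
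\[
n\E[\sigma_1f]=-\E[fY_1\sigma_1n/Z_1]=-\E[fYs]+O^*(\omega)=n\E[sf]+O^*(\omega).
\]

For the other terms, write $(n/Z)^k=\int_0^\infty x^{k-1}e^{-xZ/n}dx/(k-1)!$, which makes the expectation factorize. An index that occurs once, summed over its values, contributes at most
\[
|\E[Yfe^{-xY/n}]|=|\E[Yf(1-e^{-xY/n})]|\le Cd(1+x)\,\omega .
\]
An index that occurs twice contributes at most $n^{-1}\E[Y^2|f_1f_2|e^{-xY/n}]\le Cd^2(1+1/x)\,\omega$. The integral over $x$ is then bounded by moments of $n/Z$ for the remaining instances. There are at least two distinct indices, so these terms are $O(d^3\omega^2)=O^*(\omega)$.

The case $k=2$ gives $\|\bar f\|_2=O^*(1)$. All higher norms of $\bar f$ are polynomial in $d$, and interpolation finishes the proof.
\end{proof}

Let $V=\E^-\bar\xi^{\,2}$ and $\Omega=\frac d2(\lambda\partial_\lambda V-2V)$. The quantity $\Omega$ will be the force that the variance exerts on the temperature. We claim that
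\begin{equation}\label{s:Om}
\Omega=\big(\beta^4+\beta^2-1+O^*(1)\big)\omega\quad(\lambda\le\ls/3),\qquad\qquad\Omega\asymp\beta^4\omega\quad(\lambda\ge\ls/3).
\end{equation}
Indeed, Lemma~\ref{l:one}, Eq.~\eqref{s:xi} and $ns=Y(1-s)$ give
\[
V=\tilde\E[s(1-s)\xi^2]+O^*(\omega),\qquad\tfrac12\partial_\lambda V=\tilde\E\big[s(1-s)\xi\,(d(1-s)\xi^2-1)\big]+O^*(\omega).
\]
For $\lambda\le\ls/3$ we may replace $s$ by $Y/n$ and $1-s$ by $1$, at a cost $O^*(\omega)$. The Gaussian integrals then give $(1+\beta^2)e^{\beta^2}/(nd)$ for $V$ and $2\lambda(2+\beta^2)e^{\beta^2}/n$ for $\partial_\lambda V$. This proves the first claim.

For $\lambda\ge\ls/3$, the measure $s\,d\tilde\PP$ concentrates at $\xi=\min(\lambda,a_\lambda)\ge c$. A fixed fraction of its mass has $1-s\ge c$, because $\tilde\PP(\xi>a_\lambda)\le C\tilde\PP(a_\lambda-1/d<\xi<a_\lambda)$. Hence $\partial_\lambda V\asymp d\omega$ and $V=O(\omega)$, which proves the second claim.

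\subsection{Terms that depend on the overlap}

Fix $\gamma\in(\uid,1/2)$. The planted instance and the maximizer $I$ act on the respective scales
\[
P=\frac1ne^{\beta h-\beta^2/2},\qquad G=\frac1ne^{\gamma\beta\max(\beta,h)} .
\]
Both are $O^*(1)$, since $P\le e^{-d(\ls-\lambda)^2/2}$ and $G\le n^{2\gamma-1}$.

\begin{lemma}\label{l:u}
For $j=0,1$,
\begin{align*}
\partial_\lambda^j(\E^+\bar\xi-\E^-\bar\xi)&=\partial_\lambda^j[(ru-\lambda)P]+O^*(\omega+P),\\
\partial_\lambda^j\E^+\bar\xi^{\,2}&=\partial_\lambda^jV+O^*(\omega+P),\\
\E^+[(r^2-\rho m)\psi_1]&=(r^2-\rho\lambda)[1+\beta(h-\beta)]P+O^*(P),\\
|(\lambda\partial_\lambda)^j\E^-\psi_I|&\le CG .
\end{align*}
\end{lemma}

\begin{proof}
Adding the planted instance to $n-1$ background instances changes $\bar f$ by $\sigma_1(f_1-\bar f)$, where $\sigma_1=nP/(nP+Z)$. By Lemma~\ref{l:one}, this change is $Pf_1+O^*(P)$ in every $L^p$. Here $\xi_1=ru-\lambda$ and $\partial_\lambda(\xi_1P)=\zeta_1P$. The same lemma shows that the background moments for $n$ and $n-1$ instances differ by $O^*(\omega)$. The first three lines now follow from Eqs.~\eqref{s:id} and \eqref{s:xi}.

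For the last line, fix a small $\eta>0$. By Eq.~\eqref{s:id}, H\"older's inequality and Lemma~\ref{l:one}, the left side is at most
\[
\frac Cn\,\big\|Y_I(1+\lambda^2y_I^2)\big\|_{1+\eta}\,\Big\|\frac nZ\big(1+(\lambda dm)^2+\lambda^2dm'\big)\Big\|_{1+1/\eta}
\le\frac{C(1+\beta)^4}{n}\,e^{-\beta^2/2}\,\big\|1+e^{(1+\eta)\lambda y_I}\big\|_{1+\eta}.
\]
Given $M^*$, the score $y_I$ is Gaussian with mean $uM^*$ and variance at most $d$. For $0\le\theta\le\frac34\ls$, Eq.~\eqref{s:tail} gives $\E e^{\theta M^*}\le Ce^{\theta\ls d}$. For bounded negative $\theta$ this expectation is at most $C$. Since $\lambda u\ls d=\uid\beta h$, the bound becomes $Cn^{-1}\exp[(1+\eta)\uid\beta h_++C'\eta\beta^2]$, with $C'$ an absolute constant. This is at most $CG$ for small $\eta$.
\end{proof}

\section{Gradient flow from a hot start}\label{s:hot}

\subsection{Slow equations}\label{s:slow}

We stay in the range of Sec.~\ref{s:H}. Let $\nu=\lambda\rho-A$ be the misfit of the mean label, and let $K=\rho^2-\lambda^2$. Expanding the square gives $\mathcal L=\Var W+\nu^2+R$, where
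\[
R=\rho^2\E\bar\xi^{\,2}+2\rho\nu\E\bar\xi-2\rho\big[q\Delta(\E^+\bar\xi-\E^-\bar\xi)+(1-q)\Cov^-(W,m)\big].
\]
By Lemmas~\ref{l:one} and \ref{l:u} and Eqs.~\eqref{s:cov} and \eqref{s:du}, $\nabla R=O^*(1)$. Therefore
\begin{equation}\label{s:fast}
\dot\nu=-2(\lambda^2+\rho^2)\nu+O^*(1),\qquad\dot K=O^*(1),\qquad\dot u=O^*(1).
\end{equation}
On a level set of $K$, the product $\lambda\rho$ increases with $\lambda$. For a hot start, $\lambda$ thus stays between $\lambda_0$ and $\lf$, up to $o(1)$, until time $d$. At that time $\lambda=\lf+o(1)$ and $u=u_0+O^*(1)$. From then on $\nu=O^*(1)$, as long as the trajectory stays in range.

Define $\tilde\lambda>0$ by $A^2/\tilde\lambda^2-\tilde\lambda^2=K$. Then $\tilde\lambda-\lambda=O^*(1)$, and replacing $\lambda$ by $\tilde\lambda$ changes $\omega$, $P$ and $G$ by factors $1+O^*(1)$. In the rest of Sec.~\ref{s:hot}, $\lambda$ and $\beta$ refer to $\tilde\lambda$.

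The operator $D=\lambda\partial_\lambda-\rho\partial_\rho$ annihilates $\nu$, so $\dot K=2DR+O^*(1/n)$. The term $2\rho\nu\E\bar\xi$ contributes only $O^*(\omega+P)$ to $DR$. Using Lemma~\ref{l:u}, Eqs.~\eqref{s:cov} and \eqref{s:du}, and $\rho=A\sqrt d/\beta+O^*(1)$, we obtain
\begin{align}
\dot\beta&=\frac{2A\beta}{d(A^2+\lambda^4)}\Big\{-A\Omega+q\Delta\,\beta\,[\beta(h-\beta)^2-h]\,P+O(\lambda G)+O^*(\omega+P)\Big\},\label{s:b}\\
\dot h&=\frac{2Ar^2d}{\beta}\Big\{q\Delta(1-u^2)[1+\beta(h-\beta)]\,P+O(G/d)+O^*(P)\Big\}.\label{s:h}
\end{align}

Suppose that $\beta\ge1$ and $h\le\beta$, and put $x=\beta(\beta-h)\ge0$. Then $nP=e^{\beta^2/2-x}$ and $nG\le e^{\beta^2/2}$. The planted term in Eq.~\eqref{s:b} is at most $A(x^2+x)e^{-x}e^{\beta^2/2}/n\le Ae^{\beta^2/2}/n$. By Eqs.~\eqref{s:om} and \eqref{s:Om}, this is at most $(e^{-1/2}+o(1))A\Omega$, and the error terms are $o(\Omega)$. Hence
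\begin{equation}\label{s:down}
\dot\beta\le-c\beta^5\omega/d,\qquad|\dot h|\le\big(Cd^2e^{-\beta^2/2}+e^{-cd}\big)|\dot\beta|\qquad(\beta\ge1,\ h\le\beta).
\end{equation}

If $h\le\beta-4$, the planted term in Eq.~\eqref{s:h} is nonpositive. It absorbs the error $O^*(P)$ when $h\ge0$, and $G/d$ absorbs that error when $h<0$. So $\dot h\le CG$, and
\begin{equation}\label{s:down2}
\dot h\le\big(Cde^{-\beta^2/2}+e^{-cd}\big)|\dot\beta|\qquad(\beta\ge1,\ h\le\beta-4).
\end{equation}

\subsection{Below the threshold: proof of Theorem~\ref{th:thr}(i)}

Choose $a$ with $\max(\sqrt2,2-\delta)<a<2$, and let $\beta_1=a\sqrt{\ln d}$. By Eq.~\eqref{s:down}, $\beta$ decreases. Integrating Eq.~\eqref{s:down2} over $\beta\ge\beta_1$ shows that $h$ gains only $o(1)$ before $\beta$ reaches $\beta_1$. The trajectory therefore enters
\[
\mathcal T=\{\tfrac12\le\beta\le\beta_1,\ h\le\beta-4\}.
\]
We check that the velocity points strictly inward on each side of $\mathcal T$.

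\paragraph{The side $\beta=\beta_1$.} Here $\dot\beta<0$ by Eq.~\eqref{s:down}.

\paragraph{The side $\beta=1/2$.} Here $-\Omega\ge c/n$ by Eq.~\eqref{s:Om}. The planted term in Eq.~\eqref{s:b} is positive because $h<0$, and the errors are $o(1/n)$. So $\dot\beta>0$.

\paragraph{The side $h=\beta-4$.} Here $nP=e^{\beta^2/2-4\beta}$, and $G\le CP$ because $\gamma<1/2$. Also $1+\beta(h-\beta)\le-2\beta$. Thus
\[
n\dot h\le-cd\,e^{\beta^2/2-4\beta},\qquad n|\dot\beta|\le Cd^{-1}\beta^5e^{\beta^2}.
\]
The ratio $|\dot\beta/\dot h|$ is at most $d^{a^2/2-2+o(1)}=o(1)$, so $h-\beta$ decreases.

The trajectory thus stays in $\mathcal T$ forever, and $\tau=\infty$. While $\beta\ge1$ we have $\dot\beta\le-c\beta^5/(nd)$. So $\frac12\le\beta\le1$ and $h\le-3$ for all $t\ge Cnd$. \qed

\subsection{Above the threshold: proof of Theorem~\ref{th:thr}(ii)}\label{s:above}

Let $h_0=ru_0\sqrt d\ge(2+\delta)\sqrt{\ln d}$. Suppose first that $\beta>h$ at time $d$. We integrate Eq.~\eqref{s:down} over $\beta\ge h_0-1$. This shows that the trajectory reaches $\beta=h$ within time $Cnd$, with $h=h_0+o(1)$.

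Now consider the region $1\le\beta\le h$. There $G\le e^{-c\beta h}P$, and $-A\Omega$ absorbs the error $O^*(\omega)$. Hence
\begin{equation}\label{s:up}
\dot h\ge\frac{cd}{\beta}[1+\beta(h-\beta)]P,\qquad\dot\beta\le\frac{C\beta}{d}[1+\beta(h-\beta)]^2P .
\end{equation}
The trajectory cannot leave through $\beta=h$, where $\dot\beta<0<\dot h$. It cannot leave through $\beta=1$, since there $h\ge\sqrt{\ln d}$ and the planted term makes $\dot\beta>0$.

It remains to check that $\lambda$ stays below $\ls-\epsilon$. By Eq.~\eqref{s:up},
\[
\frac{d\lambda}{d(ru)}\le C(ru-\lambda+1/d)\le C(\ls-\lambda+1/d).
\]
This $C$ does not depend on $\epsilon$, because $\epsilon$ enters Eq.~\eqref{s:up} only through terms of relative size $o(1)$. By Gr\"onwall's inequality, $\ls-\lambda\ge e^{-C\ls}(\ls-\lf)-o(1)$ until time $\tau$. So it suffices to choose $\epsilon$ small at the outset.

Finally, $P\ge1/n$ in this region, so $\dot h\ge c\sqrt d/n$. The overlap reaches $\uid$ within a further time $Cn$. \qed

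\subsection{Recovery time: proof of Theorem~\ref{th:time}(ii)}

Write $P=e^{dp(\lambda,u)+o(1)}$, with $p(\lambda,u)=\lambda ru-\lambda^2/2-\alpha$. From Eqs.~\eqref{eq:g} and \eqref{s:v},
\[
p(\lambda,u)-v(\lambda)=\lambda\,(ru-g(\lambda)).
\]
On its second branch $g'=\frac38(1-2\alpha/\lambda^2)^2>0$ and $g(\ls)=\ls$. Also $g(\lambda)>\lambda$, because $v+\alpha>\lambda^2/2$. Put $\lambda_c=g^{-1}(ru_\infty)<ru_\infty$ and $\kappa=-p(\lambda_1,u_\infty)$. Fix a small $\delta>0$.

\paragraph{Upper bound.}
The descent to $\beta=h$ occurs only if $\lf\ge ru_\infty$, and then $\lambda_1=\lambda_c$. By Eq.~\eqref{s:down} it takes time at most $e^{-dv(ru_\infty)+o(d)}$, and $-v(ru_\infty)\le-v(\lambda_c)=\kappa$.

In the region $\beta\le h$ the overlap increases. At $\lambda=\lambda_1-\delta$ we have $p\ge v+c$ and $ru-\lambda\ge c$, so $\dot\beta>0$ by Eq.~\eqref{s:b}. Hence $\lambda\ge\lambda_1-\delta$ throughout. Since $p$ increases in both variables when $\lambda\le ru$, we get $P\ge e^{-d(\kappa+C\delta)}$. Equation~\eqref{s:up} gives $\tau\le e^{d(\kappa+C\delta)}$.

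\paragraph{Lower bound.}
If $\lambda\ge\lambda_c+\delta$ and $u=u_\infty+o(1)$, then $P+G=O^*(\omega)$. By Eqs.~\eqref{s:b} and \eqref{s:h}, $\lambda$ then decreases while $u$ moves by $O^*(1)$. So in all cases the trajectory comes within $2\delta$ of $(\lambda_1,u_\infty)$. At that point $p\ge v$ and $G\le P$. Within distance $3\delta$ of it, both speeds are therefore at most $e^{-d(\kappa-C\delta)}$. Hence $\tau\ge c\,e^{d(\kappa-C\delta)}$.

The constants multiplying $\delta$ come from the Lipschitz constants of $p$ and $v$, so we may let $\delta\to0$. \qed

\section{Low-temperature estimates}

\subsection{The variance decreases on cooling}

Consider a negative bag, and define
\[
\mu(\lambda)=\E^-m,\qquad\chi(\lambda)=-\frac{d\,\Cov^-(m,m')}{\mu'(\lambda)} .
\]
Positivity of $\chi$ means that the variance of $m$ decreases with $\lambda$.

\begin{lemma}\label{l:var}
(a) For $\ls/2\le\lambda\le2\ls$, we have $\mu'\ge c/(1+d(\lambda-\ls)_+^2)$.

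(b) For $\ls+d^{-2/5}\le\lambda\le d^{10}$, we have $\mu'\asymp1/(d\lambda(\lambda-\ls)^2)$ and $\chi\asymp1$.
\end{lemma}

\begin{proof}
We first make the instances independent by introducing a random level. Given the bag, let $x=\lambda^{-1}\ln(\sum_ie^{\lambda y_i}/\Gamma_k)$, where $\Gamma_k$ is an independent Gamma variable of shape $k$. Put $z_i=\lambda(y_i-x)$. With $f$ the ${\rm Normal}(0,d)$ density and $\theta_x=x/(\lambda d)$, define, for a deterministic level $x$,
\[
\varphi(x)=\E e^{-e^z},\qquad J_k(x)=n\lambda\,\E e^{kz-e^z}=nf(x)\int e^{(k-\theta_x)z-e^z-z^2/(2\lambda^2d)}\,dz .
\]
Writing out the Gamma density gives, for $k_1+\dots+k_j=k$,
\begin{equation}\label{s:lap}
\E\sum_{i_1,\dots,i_j\ \rm distinct}\sigma_{i_1}^{k_1}\cdots\sigma_{i_j}^{k_j}\,F(x,z_{i_1},\dots,z_{i_j})
=\frac{n!}{(n-j)!\,n^j}\,\frac{\lambda^{1-j}}{(k-1)!}\int J_{k_1}\cdots J_{k_j}\,\varphi^{n-j}\,\E_xF\,dx .
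\end{equation}
Under $\E_x$ the variables $z_1,\dots,z_j$ are independent, with densities proportional to the integrands of $J_{k_1},\dots,J_{k_j}$. We will apply this to
\begin{equation}\label{s:pair}
\lambda^2dm'=\tfrac12\sum_{i\ne j}\sigma_i\sigma_j(z_i-z_j)^2 .
\end{equation}

\emph{Part (a).} By Eqs.~\eqref{s:lap} and \eqref{s:pair}, $\lambda^2d\mu'$ is the integral of $\Var_xz_1$ against a measure of mass $\E\sum_{i\ne j}\sigma_i\sigma_j$. Gaussian integration by parts shows that this mass is $\mu/\lambda$. It is at least $c$, since $\mu$ is increasing and $\mu(\ls/2)\to\ls/2$. By Eq.~\eqref{s:tail}, only $o(1)$ of it lies on $x<\ls d-\sqrt d$.

For the remaining $x$ we have $1-\theta_x\le\delta:=C((\lambda-\ls)_++d^{-1/2})$. The mode $\hat z$ of the density solves $e^{\hat z}=1-\theta_x-\hat z/(\lambda^2d)$, which implies $e^{\hat z}\le2\delta$. The slope of the log-density on $[\hat z-1/\delta,\hat z]$ is then at most $C\delta$. So the density is bounded by $C\delta$, and $\Var_xz_1\ge c/\delta^2$. This proves (a).

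\emph{Part (b).} Put $\theta=\ls/\lambda$ and $\vartheta=1-\theta\ge cd^{-2/5}$. All estimates below are uniform in $\lambda$. The quantity $\lambda^{-1}\ln\sum_ie^{\lambda y_i}$ lies between $M$ and its value at $\lambda=\ls$. The lower tail of $M$ and Markov's inequality therefore give
\begin{equation}\label{s:win}
\PP(|x-\ls d|>\ln^2d)\le e^{-c\ln^2d}.
\end{equation}
The sums that we evaluate are polynomially bounded in $L^2$, and the total weight found below is at least $cd^{-10}$. We may thus restrict $x$ to this window.

For $|x-\ls d|\le4\ln^2d$ we have $\theta_x-\theta=O(\ln^2d/d)=o(\vartheta^2)$. Since $\vartheta^2d\to\infty$, the factor $e^{-z^2/(2\lambda^2d)}$ tends to one on the scale $|z|\lesssim1/\vartheta$. Up to relative errors $o(1)$, we obtain
\[
J_1=nf(x)\Gamma(\vartheta)\propto e^{-\ls x},\qquad J_2=\vartheta J_1,
\]
and the law attached to $J_k$ is that of the logarithm of a Gamma variable of shape $k-\theta$. Its moments of order $p$ hold with errors $o(\vartheta^{-p})$. For $k=1$ the mean $\E_xz$ has derivative $-\Var_xz=O(\vartheta^{-2})$ in $\theta_x$. Hence, across the window, it equals one constant $z_0$ up to an \emph{additive} error $o(1)$.

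Let $\Lambda=n(1-\varphi)$, so that $\Lambda'=-J_1$. The inequality $1-e^{-e^z}\le e^{\theta z}$ gives $\Lambda(\ls d+4\ln^2d)\le2e^{-4\ls\ln^2d}$, which is negligible. In the window of Eq.~\eqref{s:win} we thus have, up to relative errors $o(1)$,
\[
J_1=\ls\Lambda,\qquad\varphi^{n-j}=e^{-\Lambda},\qquad\Lambda=e^{-\ls(x-x_0)},
\]
for some $x_0=\ls d+O(\ln d)$. Change variables to $\Lambda$ in Eq.~\eqref{s:lap}. With $j$ distinct indices, its weight is $\Lambda^{j-1}e^{-\Lambda}d\Lambda$. The mean of $x-x_0$ is then $-\Psi(j)/\ls+o(1)$, where $\Psi$ is the digamma function. With $y_0=x_0+z_0/\lambda$, the case $j=k=1$ gives
\begin{equation}\label{s:mean}
d\mu-y_0=-\Psi(1)/\ls+o(1).
\end{equation}

Next multiply Eq.~\eqref{s:pair} by $1=\sum_l\sigma_l$, and separately by $dm-y_0=\sum_l\sigma_l(y_l-y_0)$. There are two kinds of terms.

If $l\notin\{i,j\}$, the total weight is $(1+o(1))\theta^2\Psi'(\vartheta)$. The weighted mean of $y_l-y_0$ is $-\Psi(3)/\ls+o(1)$.

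If $l\in\{i,j\}$, the terms combine to $\sum_{i\ne j}\sigma_i^2\sigma_j(z_i-z_j)^2$ with $l=i$. For independent log-Gamma variables $z_1,z_2$ of shapes $1+\vartheta$ and $\vartheta$, the recursion $\Psi(1+\vartheta)=\Psi(\vartheta)+1/\vartheta$ gives
\[
\E(z_1-z_2)^2=2\Psi'(\vartheta),\qquad\E[(z_1-\E z_2)(z_1-z_2)^2]=4\Psi'(\vartheta)/\vartheta+\Psi''(\vartheta).
\]
The total weight is therefore $(1+o(1))\theta\vartheta\Psi'(\vartheta)$. With $Q(\vartheta)=-\vartheta\Psi''(\vartheta)/\Psi'(\vartheta)$, the weighted mean of $y_l-y_0$ is
\[
-\frac{\Psi(2)}{\ls}+\frac{4-Q(\vartheta)}{2\lambda\vartheta}+o(1/\vartheta).
\]

Adding the weights gives $\lambda^2d\mu'=(1+o(1))\theta\Psi'(\vartheta)\asymp\theta/\vartheta^2$, which is the claim on $\mu'$. The two kinds have relative weights $\theta$ and $\vartheta$, and $\chi=d\mu-\E[dm\,m']/\mu'$. Subtracting from Eq.~\eqref{s:mean}, we find
\[
\ls\chi=1-\tfrac32\theta+\tfrac12\theta\,Q(1-\theta)+o(1).
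\]
The function $\vartheta\Psi'(\vartheta)=\int_0^\infty e^{-t}\,(t/\vartheta)/(1-e^{-t/\vartheta})\,dt$ is decreasing, so $Q\ge1$. The main term is thus at least $1-\theta$. Since $Q(0+)=2$, it extends continuously to $[0,1]$ with value $1/2$ at $\theta=1$. It is therefore bounded above and below by positive constants.
\end{proof}

\subsection{Decoupling from the overlap}

Let $\mathcal L_0(\lambda,\rho)=\E^-(A-\rho m)^2$, which does not depend on $u$. Put $\eta=d^{-5}$ and $\Pi=\PP^+(M\le rud+\eta)$. Thus $\Pi$ is the probability that the planted instance is on top or nearly so. It increases with $u$.

\begin{lemma}\label{l:dec}
Let $\lambda\ge c$ and $0<\rho\le C$. For $u\le\uid$ we have $\E^-\psi_I=O^*(1)$. Moreover:

(a) If $u\le\uid-\epsilon$, then $\nabla(\mathcal L-\mathcal L_0)=O^*(1)$.

(b) If $u\le\uid$ and $\lambda\ge d^9$, then $\partial_\rho(\mathcal L-\mathcal L_0)=O(\Pi)+O^*(1)$ and $\partial_\lambda(\mathcal L-\mathcal L_0)=O(d\Pi/\lambda^2)+O^*(1)$.
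\end{lemma}

\begin{proof}
We have the identity
\[
\mathcal L-\mathcal L_0=\Var W-2\rho(1-q)\Cov^-(W,m)+q(\E^+-\E^-)(r^2-\rho m)^2 .
\]
For $u\le1/2$, except with probability $O^*(1)$, we have $y_I\le\frac34\ls d$ and $M\ge\frac78\ls d$. So $\E^-\sqrt{\sigma_I}=O^*(1)$. By Eqs.~\eqref{s:det} and \eqref{s:cov}, $\E^-\psi_I$, the covariance and its derivatives are $O^*(1)$.

For the last term, add one instance to $n-1$ background instances. This changes $m$ and $m'$ by at most $\sigma_1$ times a polynomial in $d$ and $\max_i|y_i|$. For a background instance, $\E\sigma_1=1/n$. For the planted instance, $\sigma_1\le e^{-\lambda(M-y_1)}$. Together with Eqs.~\eqref{s:tail}, \eqref{s:det} and \eqref{s:du}, this proves (a).

In (b), the planted weight is at most $e^{-d^4}$ outside an event of probability $\Pi$. On that event, with or without the planted instance, $m'\le Cd/\lambda^2$, and $|m|\le C$ unless $M<0$. The case $M<0$ is negligible by Eq.~\eqref{s:tail}.
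\end{proof}

\subsection{Drift of the overlap at large $\lambda$}

\begin{lemma}\label{l:drift}
Suppose that $d^9\le\lambda\le n^2$, $\rho\ls=A+o(1)$ and $-o(1)\le u\le\uid$. Then, uniformly,
\[
n^{-\frac{1-u}{1+u}-o(1)}+c\,\Pi\le\dot u\le n^{-\frac{1-u}{1+u}+o(1)}+Cd\,\Pi .
\]
\end{lemma}

\begin{proof}
In this proof $M$ and $M^*$ are maxima over $i\ge2$. Since $\lambda\eta\ge d^4$, Eq.~\eqref{s:det} gives
\begin{equation}\label{s:step}
|\psi_1-\mathbf 1\{y_1>M\}|\le Cd\,\mathbf 1\{|y_1-M|\le\eta\}+e^{-d^3}.
\end{equation}

For negative bags, $\E^-\psi_I=n\E[\psi_1\mathbf 1\{y_1^*>M^*\}]$. Condition on $M$, $M^*$ and $y_1^*$. We may assume that they are at most $d^2$ in absolute value, at a cost $O(e^{-d^2})$. The conditional log-density of $y_1$ then has slope $O(d)$ near $M$. So $\PP(|y_1-M|\le\eta)\le Cd\eta\,\PP(y_1>M)$ conditionally. As $d^2\eta\to0$,
\[
\E^-\psi_I=(1+o(1))\,n\,\PP(y_1>M,\ y_1^*>M^*)+O(e^{-d^2})=n^{-\frac{1-u}{1+u}+o(1)}.
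\]
The last step uses Eq.~\eqref{s:tail} and the Gaussian estimate $\PP(y_1,y_1^*>ad)=e^{-da^2/(1+u)+o(d)}$ at $a=\ls+o(1)$.

For positive bags, let $F$ be the distribution function of $M$. For $0\le y\le\ls d+1$, the Gaussian hazard rate is bounded, so $(\ln F)'\le C|\ln F|$. This is at most $Cd$ wherever $F\ge n^{-3}$. Hence $\PP(|y_1-M|\le\eta)\le Cd\eta\Pi+n^{-3}$. On the event $M\le y_1+\eta$ we have $m=ru+o(1)$, and so $\Delta-o(1)\le r^2-\rho m\le C$. Equation~\eqref{s:step} now gives
\[
c\,\Pi-n^{-2}\le\E^+[(r^2-\rho m)\psi_1]\le Cd\,\Pi+n^{-2}.
\]
Insert both estimates into Eq.~\eqref{s:du}. The errors $O^*(1/n)$ are smaller than the negative-bag term because $u\ge-o(1)$.
\end{proof}

\section{Gradient flow from a cold start}

We prove Theorem~\ref{th:time}(i) in four steps. By Lemma~\ref{l:dec}(a), $u$ changes by $O^*(1)$ during any initial period that is polynomial in $d$. This covers the first two steps.

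For $\lambda\ge\ls$ and $u\le\uid$, we have $m\to\ls$ in $L^2$, uniformly and for both types of bag. The upper bound follows from Eq.~\eqref{s:tail}. The lower bound follows from monotonicity in $\lambda$ and Sec.~\ref{s:H}. In this range, therefore,
\begin{equation}\label{s:rho}
\dot\rho=2\ls(A-\rho\ls)+o(1),\qquad|\dot\lambda|\le Cd/\lambda^2+O^*(1).
\end{equation}
So $\rho\asymp1$, and $\rho\ls=A+o(1)$ after time $\ln d$. Also $\lambda\le n^2$ up to time $n^{3/2}$, so Lemma~\ref{l:red} applies.

\paragraph{Crossing the freezing point.}
Suppose that $\lambda_0\le\ls<\lf$. By Eq.~\eqref{s:fast}, within a bounded time the trajectory has $\ls-\epsilon\le\lambda\le\ls$ and $A-\rho\ls\ge c_1$. Here $c_1>0$ does not depend on $\epsilon$. As long as $A-\rho\ls\ge c_1/2$ and $\lambda\le\ls+d^{-2/5}$, Lemma~\ref{l:dec}(a), $m'\ge0$ and Eq.~\eqref{s:tail} give
\[
\dot\lambda=2\rho\,\E^-[(A-\rho m)m']+O^*(1)\ge c\mu' .
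\]
By Lemma~\ref{l:var}(a), the time needed to reach $\ls+d^{-2/5}$ is at most $C\epsilon+Cd^{-1/5}$, with $C$ independent of $\epsilon$. Since $|\dot\rho|\le C$, the condition on $\rho$ persists if $\epsilon$ is small. The trajectory thus reaches $\ls+d^{-2/5}$ with $\rho\mu<A$.

\paragraph{Cooling.}
Now let $\nu=\rho\mu-A$. Up to the errors in Lemma~\ref{l:dec},
\[
\dot\lambda=2\rho\mu'\,(\rho\chi/d-\nu),\qquad\dot\rho=-2\mu\nu-2\rho\Var^-m .
\]
For $\ls+d^{-2/5}\le\lambda\le d^{10}$, Lemma~\ref{l:var}(b) gives $\mu'=o(1)$ and $\chi\asymp1$. Therefore
\begin{equation}\label{s:nu}
\dot\nu=\mu\dot\rho+\rho\mu'\dot\lambda\le-2\mu^2\nu+o(1/d)\qquad\text{whenever }\nu\ge0 .
\end{equation}
After a crossing, $\nu$ starts negative, so $\nu\le o(1/d)$ from then on. If instead $\lambda_0>\ls$, the same bound holds after a time $C\ln d$, during which $\lambda$ moves by $O(\ln d/d)$. In both cases,
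\begin{equation}\label{s:cool}
\dot\lambda\ge c\mu'/d\ge c/(d^2\lambda^3).
\end{equation}
So $\lambda$ reaches $d^{10}$ in a time polynomial in $d$.

\paragraph{Growth of the overlap.}
We claim that $\lambda\ge d^{10}$ as long as $\Pi\le d^{-15}$. For $\lambda\ge d^{10}$, both $\mu'$ and $\dot\lambda$ are $O(d^{-19})$. With Lemma~\ref{l:dec}(b), this shows that Eq.~\eqref{s:nu} continues to hold. At $\lambda=d^{10}$ the extra error in $\dot\lambda$ is $O(d^{-34})$, while the bound in Eq.~\eqref{s:cool} is $cd^{-32}$. So $\dot\lambda>0$ there, which proves the claim. Lemma~\ref{l:drift} therefore applies, and $u$ increases.

\paragraph{Arrival.}
Once $\Pi\ge d^{-15}$, Lemma~\ref{l:drift} gives $\dot u\ge cd^{-15}$ as long as $\lambda\ge d^9$. By Eq.~\eqref{s:rho}, falling from $d^{10}$ to $d^9$ would take a time at least $cd^{27}$. So $u$ reaches $\uid$ first, and $\lambda(\tau)\ge d^9$.

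Lemma~\ref{l:drift} thus holds from a polynomial time until $\tau$. Its lower bound gives $\tau\le n^{(1-u_\infty)/(1+u_\infty)+o(1)}$. On $u_\infty+\delta\le u\le u_\infty+2\delta<\uid$ we have $\Pi\le e^{-d^2}$. Its upper bound on this interval gives the matching lower bound on $\tau$ as $\delta\to0$. \qed

\medskip
\noindent\emph{Proof of Theorem~\ref{th:main}.}
For a uniform direction, $u_0$ has density proportional to $(1-u^2)^{(d-3)/2}$. So $u_0\to0$ in probability, and (i) follows from Theorem~\ref{th:time}(i). For fixed $a>0$, we also have $\PP(ru_0\ge a\sqrt{\ln d/d})=d^{-a^2/(2r^2)+o(1)}$. Part (ii) follows from Theorem~\ref{th:thr} with $a=2\pm\delta$ and $\delta\to0$. \qed

\section{Gradient flow at fixed temperature}

We prove Theorem~\ref{th:fixed}. Write $\lambda=\lambda_0$ and $\lambda_-=\min(\lambda,\ls)$, and let $\phi=\alpha/\lambda_-+\lambda_-/2$ be the REM free energy. Choose a small $\epsilon>0$ with $\limsup ru_0<\lambda_--\epsilon$. By Lemma~\ref{l:dec}(a), $u$ moves by $O^*(1)$ until time $d$. From then on $\rho\lambda_-=A+o(1)$, as long as $ru\le\lambda_--\epsilon$. It suffices to show that $\dot u<0$ at $ru=\lambda_--\epsilon$.

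Consider a positive bag at this overlap, and put $S=e^{\lambda(ru-\phi)d}$. Use Lemma~\ref{l:one} if $\lambda<\ls$, and Eqs.~\eqref{s:tail} and \eqref{s:win} otherwise. They show that $\sigma_1\ge Se^{-C\ln^2d}$ with probability tending to one, and that $\sigma_1\le Se^{C\ln^2d}$ except with probability $e^{-d^2}$.

We also have $|m-\lambda_-|\le\epsilon/2$ except with probability $O^*(1)$. For $\lambda<\ls$ this is Chebyshev's inequality with Lemma~\ref{l:u}. For $\lambda\ge\ls$ it follows from the same bound at $\ls-\epsilon/4$, monotonicity in $\lambda$, and Eq.~\eqref{s:tail}. On this event $r^2-\rho m\ge c$ and $1+t_1\le-cd$. The exceptional event contributes only $O^*(S)$. Hence
\[
\E^+[(r^2-\rho m)\psi_1]\le-Se^{-o(d)} .
\]

If $\lambda<\ls$, then $S=e^{d(\lambda^2/2-\alpha-\lambda\epsilon)}$, while $|\E^-\psi_I|\le Ce^{d(\gamma\lambda^2-\alpha)}$ by Lemma~\ref{l:u}. If $\lambda\ge\ls$, then $S=e^{-\lambda\epsilon d}$, while $|\E^-\psi_I|\le e^{-cd}$ by Lemma~\ref{l:dec}, with $c$ independent of $\epsilon$. For small $\epsilon$, in both cases the planted term in Eq.~\eqref{s:du} dominates both the negative-bag term and the error in Lemma~\ref{l:red}. So $\dot u<0$, and $\tau=\infty$. \qed

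\end{document}
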